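# Large coefficients in restricted 2-matching

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix a set $S$ of odd integers greater than one, and consider the convex hull of those perfect 2-matchings of a simple graph whose odd cycles all have their length in $S$. Descriptions with coefficients 0 and 1 are known for three choices of $S$: no length, every length, and every length but three. We prove that for all other choices the coefficients must grow exponentially. There are graphs with $n$ nodes and bounded degree for which every integer description needs a coefficient of size $2^{\Omega(n)}$, and every real description needs an inequality with $\Omega(n)$ different coefficients. This includes pentagon-free 2-matchings, for which Pap gave a strongly polynomial algorithm. If some length $k\ge5$ is forbidden and $k+4$ is allowed, we also show that any prescribed positive integers occur together as coefficients of a facet of the non-perfect version of the polytope.

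**Keywords** Matching polytope · 2-matching · Pentagon-free · Facet coefficients

**Mathematics Subject Classification** 05C70 · 90C27 · 90C57

## 1 Introduction

Edmonds [4] described the perfect matching polytope by inequalities with coefficients 0 and 1, and Cornuéjols and Pulleyblank [1] did the same for triangle-free perfect 2-matchings. Schrijver [9, p. 544] pointed out that their approach fails for pentagons. Pap [8] then solved the weighted pentagon-free problem, and described the polytope for an arbitrary collection of allowed odd cycles. His description is implicit, and it uses laminar families with unbounded multiplicities. To show that large coefficients are needed in general, he refers to [2], where the allowed cycles are the Hamiltonian ones. This leaves room for a description with small coefficients when a fixed length, such as five, is forbidden.

We show that there is no such description, and we determine all fixed sets of lengths for which one exists. Earlier descriptions are recalled in Sect. 1.2 and earlier lower bounds in Sect. 1.3. The results are stated in Sect. 1.4.

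### 1.1 Notation

Graphs are undirected and simple, except in Proposition 1. Paths and cycles are identified with their edge sets. We write $\chi^F$ for the characteristic vector of an edge set $F$, and $x(F):=\sum_{e\in F}x(e)$. The set of edges at a node $v$ is $d(v)$, and $E[U]$ is the set of edges induced by $U$.

Let $\mathbb O:=\{3,5,7,\dots\}$ and fix $S\subseteq\mathbb O$. The lengths in $S$, and the cycles of these lengths, are *allowed*. The other odd lengths and odd cycles are *forbidden*. An *$S$-matching* of $G=(V,E)$ is a node-disjoint collection of single edges and allowed cycles. We identify it with the vector $x$ which is 2 on the single edges, 1 on the cycles and 0 elsewhere. Thus $x(E)$ is the number of covered nodes. The other nodes are *exposed*, and $x$ is *perfect* if there are none.

Let $\mathcal P_S(G)$ be the convex hull of the perfect $S$-matchings, and $\mathcal Q_S(G)$ the convex hull of all $S$-matchings. The latter is full-dimensional, as it contains $0$ and every $2\chi^{\{e\}}$. Constants hidden by $O$ and $\Omega$ may depend on $S$.

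### 1.2 Known descriptions

We call the sets $\emptyset$, $\mathbb O$ and $\mathbb O\setminus\{3\}$ *classical*.

**Theorem 1** (Edmonds [4], Cornuéjols and Pulleyblank [1]; see [9, Chaps. 25 and 30]) *The system $x\ge0$, $x(d(v))=2$ $(v\in V)$ determines $\mathcal P_{\mathbb O}(G)$. Adding $x(E[U])\le|U|-1$ for all $U$ of size three gives $\mathcal P_{\mathbb O\setminus\{3\}}(G)$. Adding it for all $U$ of odd size gives $\mathcal P_\emptyset(G)$.*

For the general case, Pap considers inequalities

$$\sum_{F\in\mathcal L}m(F)\,x(F)\le\sum_{F\in\mathcal L}m(F)\,(|V(F)|-1), \tag{1}$$

where $\mathcal L$ is a suitable laminar family of edge sets of factor-critical subgraphs, and the multiplicities $m(F)$ are non-negative. He calls $(\mathcal L,m)$ a *valid system* if (1) holds for every $S$-matching.

**Theorem 2** (Pap [8]) *The polytope $\mathcal P_S(G)$ is determined by non-negativity, the degree equations and the inequalities of the valid systems. If $S$ is fixed and either $S$ or $\mathbb O\setminus S$ is finite, then a linear function can be optimized over $\mathcal P_S(G)$ in strongly polynomial time.*

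He also gives a TDI description, in which the multiplicities are integer.

### 1.3 Known lower bounds

The closest earlier result is due to Cornuéjols and Pulleyblank [2]. They found facets with arbitrarily large coefficients for the convex hull of the tours and the doubled matchings of a graph. For an odd number $n$ of nodes this polytope is $\mathcal Q_{\{n\}}(G)$, so the allowed length changes with the graph, and optimization is NP-hard. The relaxations obtained by forbidding short odd cycles were studied in [3]. We know of no earlier result that excludes bounded coefficients for a fixed $S$.

For another tractable matching problem, odd-red bipartite perfect matching, Nägele, Nöbel and Zenklusen [7] proved that coefficients of size $\Omega(n)$, and $\Omega(\sqrt n)$ different coefficients, are needed. We use the same two measures. As in their work, the bounds must hold for every inequality defining a given facet, since $\mathcal P_S(G)$ is not full-dimensional.

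### 1.4 Summary of the results and methods

Together with Theorem 1, the following theorem classifies all sets of lengths.

**Theorem 3** *Suppose $S$ is not classical. There is an $\varepsilon>0$ such that for every sufficiently large $n$ there are a graph $G$, with $n$ nodes and maximum degree at most 18, and a facet of $\mathcal P_S(G)$ with the following property. For every inequality $cx\le\delta$ defining this facet,*

1. *the vector $c$ has at least $\varepsilon n$ different entries, and*
2. *if $c$ is integer, then $\|c\|_\infty\ge2^{\varepsilon n}$.*

By Cramer's rule, a polytope with vertices in $\{0,1,2\}^E$ has an integer description with coefficients $2^{O(|E|\log|E|)}$ (compare [10]). So for graphs of bounded degree, part 2 is best possible up to a logarithmic factor in the exponent, and part 1 up to a constant factor. Both lower bounds also hold for descriptions of $\mathcal P_S(K_n)$, since deleting variables turns such a description into one of $\mathcal P_S(G)$.

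The second result shows that the coefficients may even be prescribed.

**Theorem 4** *Suppose $k\ge5$ is forbidden and $k+4$ is allowed. For any positive integers $N_1,\dots,N_h$ there is a graph $G$ with $O(k\sum_i\log 2N_i)$ nodes such that $\mathcal Q_S(G)$ has a facet-defining inequality whose coefficients are positive integers and include $1,N_1,\dots,N_h$.*

The hypothesis holds whenever $S$ is not classical and only finitely many lengths are forbidden: take the largest forbidden length for $k$. In particular it holds for pentagon-free 2-matchings, with or without triangles.

The proofs have two ingredients. The first is an operation which joins two valid inequalities along a forbidden cycle. It resembles the construction of Hajós [6] in graph colouring, which Euler [5] applied to facets of the stable set polytope. The operation needs a forbidden length of at least five, so it is not available for triangle-free 2-matchings.

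The second ingredient is a small weighted graph, called an amplifier, which forces one coefficient to exceed another by a constant factor. Three amplifiers cover all non-classical sets, and a chain of copies gives exponential growth. The proofs do not rely on Theorem 2, but Pap's valid systems suggested the inequalities.

## 2 The lower bound and its consequences

We work with the full-dimensional polytope. The following theorem is proved in Sect. 5.

**Theorem 5** *Suppose $S$ is not classical. For every $r\ge1$ there are a graph $G$ with $O(r)$ nodes and maximum degree at most 16, a facet-defining inequality $cx\le\delta$ of $\mathcal Q_S(G)$, and edges $e_0,\dots,e_r$ such that*

$$c(e_0)>0,\qquad c(e_h)\ge\tfrac43\,c(e_{h-1})\quad\text{for }h=1,\dots,r. \tag{2}$$

To pass to perfect $S$-matchings, fix $\ell\in S$. Let $\widehat G$ arise from $G$ by attaching at each node $v$ a cycle $C_v$ through $v$ and $\ell-1$ new nodes.

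**Lemma 1** *There is an affine bijection $x\mapsto\hat x$ from $\mathcal Q_S(G)$ to $\mathcal P_S(\widehat G)$. For $x=2\chi^{\{e\}}$, the vector $g_e:=\hat x-\hat 0$ is integer and $\|g_e\|_1=2\ell+2$.*

*Proof* A perfect $S$-matching of $\widehat G$ contains either $C_v$ or the perfect matching $M_v$ of the path $C_v-v$. Hence restriction to $E$ is a bijection onto the $S$-matchings of $G$. Its inverse is the affine map

$$\hat x=x+\sum_{v\in V}\Big(\big(1-\tfrac12x(d(v))\big)\chi^{C_v}+x(d(v))\,\chi^{M_v}\Big).$$

For $e=uv$, the vector $g_e$ is 2 on $e$, is $\pm1$ on $C_u\cup C_v$, and is 0 elsewhere. □

*Proof of Theorem 3* Take $G$ and its facet from Theorem 5, and let $t_h$ be the coefficient of $e_h$. Let $cx\le\delta$ be any inequality defining the corresponding facet of $\mathcal P_S(\widehat G)$. Since $\mathcal Q_S(G)$ is full-dimensional, there is a $\lambda>0$ with

$$c\,g_{e_h}=\lambda t_h\quad\text{for }h=0,\dots,r. \tag{3}$$

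If $c$ is integer, then $\lambda t_0\ge1$, and therefore $(2\ell+2)\|c\|_\infty\ge(4/3)^r$.

Now let $c$ be real, with $q$ different entries. As $(4/3)^3>2$, the numbers $\lambda t_3,\lambda t_6,\dots$ have $2^{\lfloor r/3\rfloor}$ different subset sums. By (3), each sum is an integer combination of the $q$ entries, with multipliers of total absolute value at most $R:=(2\ell+2)r$. There are at most $2^q\binom{R+q}{q}\le(2\mathrm e(1+R/q))^q$ such combinations. For $\theta:=q/r$ we get

$$\frac{\lfloor r/3\rfloor}{r}\le\theta\log_2\Big(2\mathrm e\Big(1+\frac{2\ell+2}{\theta}\Big)\Big).$$

The right-hand side tends to 0 with $\theta$, so $q=\Omega(r)$.

Given a large $n$, choose $r=\Omega(n)$ so that $\widehat G$ has at most $n-\ell$ nodes. Add isolated edges, and one isolated cycle of length $\ell$ if parity requires it, to reach $n$ nodes. This only adds constant coordinates, and (3) is unaffected. □

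**Corollary 1** *Suppose $S$ is not classical. For the graphs of Theorem 3, any description as in Theorem 2 uses a valid system with $\Omega(n)$ sets of positive multiplicity. If the multiplicities are integer, one of them is $2^{\Omega(n)}$.*

*Proof* For large $n$, the facet of Theorem 3 must be defined by an inequality (1). Discard the sets of multiplicity zero. A non-zero coefficient in (1) is determined by the smallest member of $\mathcal L$ containing the edge, so $|\mathcal L|\ge\varepsilon n-1$. Each coefficient is a sum of at most $|\mathcal L|\le2|E|$ multiplicities, which gives the second claim. □

For simple graphs, coefficients 0 and 1 still suffice when an arbitrary set of triangles, and no other cycle, is forbidden [1]. Pap [8, Sect. 1.2] discusses the extension to parallel edges. A separate example shows that small coefficients are lost there, too.

**Proposition 1** *For every $r\ge1$ there are a multigraph with three nodes and $6r+9$ edges, and a set of allowed triangles, such that every integer description of the convex hull of the restricted perfect 2-matchings has a coefficient of absolute value at least $2^{r-1}$.*

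*Proof* Take three parallel classes $\{e_i^\alpha\}$, $i=1,2,3$, each labelled by $\alpha\in\{0,\pm1,\pm2,\pm4,\dots,\pm2^r\}$. Allow a triangle if the sum of its labels is non-negative. The polytope is the convex hull of the allowed triangles, and those of sum zero span a proper face. Let $cx\le\delta$ define a facet containing this face, with $c$ integer.

Put $f_i(\alpha):=c(e_i^0)-c(e_i^\alpha)$. The triangle $(\alpha_1,\alpha_2,\alpha_3)$ has slack $\sum_if_i(\alpha_i)$. The permutations of $(\alpha,-\alpha,0)$ give $f_i(\alpha)=-f_j(-\alpha)$ for $i\ne j$, so all $f_i$ equal one odd function $f$. The triangles $(\alpha,\alpha,-2\alpha)$ then give $f(\alpha)=\alpha f(1)$ for every label. Since a facet is a proper face, $f(1)\ne0$. Hence $2\|c\|_\infty\ge|f(2^r)|\ge2^r$. □

## 3 Compositions of valid inequalities

Let $w$ be a positive weight function on the edges of $G$. An $S$-matching is *tight* if it maximizes $wx$. A vector $c$ is *compatible* if every tight $S$-matching also maximizes $cx$ over $\mathcal Q_S(G)$.

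**Definition 1** The pair $(G,w)$ is a *block* if every node is exposed by some tight $S$-matching. A block is *rigid* if every compatible vector is a multiple of $w$.

**Lemma 2** *For every edge $e$, the polytope $\mathcal Q_S(G)$ has a facet-defining inequality $cx\le\delta$ with $c$ compatible and $c(e)>0$. For a rigid block one may take $c=w$.*

*Proof* By linear programming duality, $w$ is a non-negative combination of the normals of those facets which contain all tight $S$-matchings. These normals are compatible. One of them is positive on $e$, because $w(e)>0$. □

The next lemma is the usual exchange argument along an odd ear.

**Lemma 3** *Let $P=v_0v_1\dots v_{2j+1}$ be a path, or a cycle with $v_0=v_{2j+1}$, on which $w$ is constant. Suppose each end of $P$ is exposed by a tight $S$-matching having $v_1v_2,v_3v_4,\dots,v_{2j-1}v_{2j}$ as single edges. Then every node of $P$ is exposed by a tight $S$-matching, and every compatible $c$ is constant on $P$.*

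*Proof* Start with the $S$-matching exposing $v_0$. Replace $v_1v_2$ by $v_0v_1$, then $v_3v_4$ by $v_2v_3$, and so on. We get tight $S$-matchings exposing $v_2,v_4,\dots,v_{2j}$. They all have the same $c$-value, so the two edges of $P$ at an inner node of odd index have the same $c$-value. Starting from the other end settles the other parity. □

**Definition 2** A *terminal of weight $t$* in a block is a node of degree two, both edges of which have weight $t$.

Let $a$ be a terminal with neighbours $s$ and $u$. A tight $S$-matching exposing $s$ has the single edge $au$, for otherwise $sa$ could be added. Exchanging $au$ for $sa$ shows that $c(sa)=c(au)$ for compatible $c$. We denote this value by $c(a)$.

**Lemma 4** *The union of two blocks having exactly one common node $s$ is a block. A compatible vector of the union restricts to a compatible vector of each part.*

*Proof* An $S$-matching of the union restricts to an $S$-matching of each part, so its weight is at most the sum of the two maxima. Fix a tight $x_2$ of the second part which exposes $s$. For every $S$-matching $x_1$ of the first part, $x_1+x_2$ is an $S$-matching, and it is tight whenever $x_1$ is. This gives both claims for the first part. The second part is symmetric. □

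**Lemma 5** *Let $k\ge5$ be forbidden. Let $u\,a\,s\,a'u'$ be a path in a block $(G,w)$, where $a$ and $a'$ are terminals of the same weight $t$, and $u,u'$ are not adjacent. Add a new $u$–$u'$ path $P$ with $k-4$ edges, each of weight $t$, and let $C$ be the cycle formed by the two paths. Then the result is a block. Each of its compatible vectors is constant on $C$ and restricts to a compatible vector of $(G,w)$.*

*Proof* Let $\beta$ be the maximum weight in $G$. We first show that every $S$-matching $x$ of the new graph has weight at most $\beta+(k-5)t$. Let $x^0$ be the restriction of $x$ to $G$.

Suppose $P$ does not lie on a cycle of $x$. Then $x^0$ is an $S$-matching, and we are done unless $x(P)>k-5$. In that case $x(P)=k-3$, and single edges of $P$ cover $u$ and $u'$. The nodes $a$ and $a'$ can then only be covered by a single edge to $s$, so one of them, say $a$, is exposed. Adding the single edge $ua$ to $x^0$ gives $wx^0+2t\le\beta$, as required.

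Suppose $P$ lies on a cycle $D$ of $x$, so that $x(P)=k-4$. Since $C$ has length $k$, we have $D\ne C$. Thus one of $a,a'$ is not on $D$. Either this node is exposed, or it is matched to $s$ and the other one is exposed. By symmetry let $a$ be exposed. In the vector $x^0+\chi^{\{ua\}}$, the cycle $D$ has been replaced by a path with value 1 on each edge. Such a path is the average of two doubled matchings, so the vector is in $\mathcal Q_S(G)$. Hence $wx^0+t\le\beta$, as required.

Let $y$ be twice the perfect matching of the inner nodes of $P$. For every $S$-matching $x$ of $G$, the vector $x+y$ is an $S$-matching. By the bound just proved, it is tight whenever $x$ is. So compatible vectors restrict to compatible vectors, and every old node is exposed by a tight $S$-matching.

Finally, a tight $x$ exposing $s$ has the single edges $au$ and $a'u'$. Apply Lemma 3 to $x+y$ and $C$, with $s$ as both ends. □

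We say that Lemma 5 *ties* $a$ to $a'$. To *join* two disjoint blocks at terminals $a,a'$ of equal weight, identify a neighbour of $a$ with a neighbour of $a'$, and then tie $a$ to $a'$. By Lemmas 4 and 5 the result is a block in which $c(a)=c(a')$ for every compatible $c$. A join of rigid blocks is rigid.

In each block constructed below we will mark some pairwise non-adjacent terminals, and only marked terminals will be used. Identifications and new paths then affect only neighbours of marked terminals. Consequently, marked terminals remain pairwise non-adjacent terminals throughout.

## 4 The amplifiers

**Definition 3** An *amplifier* is a block with a marked *light* terminal $b$ of weight 1 and a marked *heavy* terminal $a$ of weight 2, such that $c(a)\ge\frac43c(b)$ for every compatible $c$ with $c(b)>0$. It is *exact* if it is rigid and $a,b$ have a common neighbour.

The two terminals are non-adjacent, since their weights differ.

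All our amplifiers have the following shape. A *pair graph* consists of an odd cycle $Z$ and disjoint *pair edges* $p_iq_i$ covering the nodes outside $Z$. Every further edge is one of the following, where $z\in V(Z)$:

- an *entry* $zp_i$;
- an *exit* $q_iz$;
- a *link* $q_ip_j$ with $i\ne j$, which we regard as directed from pair $i$ to pair $j$.

A *passage* is a path or cycle $z\,p_{i_1}q_{i_1}\dots p_{i_j}q_{i_j}\,z'$ with $z,z'\in V(Z)$. It has odd length. Its *closure* is the odd cycle obtained by adding the $z$–$z'$ path of even length in $Z$, which is empty if $z=z'$.

For $z\in V(Z)$, let $x_z$ be the $S$-matching whose single edges are the pair edges and the perfect matching of $Z-z$. If all $x_z$ are tight, then Lemma 3 applies to $Z$ and to any passage, provided the weight is constant on it.

**Lemma 6** *Let $x$ be a perfect $S$-matching of a pair graph with $x(Z)=|Z|-1$. Suppose the links used by $x$ contain no directed cycle. Then the closure of some passage is a cycle of $x$.*

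*Proof* Summing the degrees on $Z$ shows that the entries and exits have total value 2. For each pair, the entries and links at $p_i$ have total value $2-x(p_iq_i)$, and so do the exits and links at $q_i$. Thus $x$ defines an integer flow of value 1 from the entries to the exits.

This flow is acyclic, so it is a single path. The corresponding passage has value 1 on all its edges, and hence lies on a cycle of $x$. No other entry or exit is used, so the rest of this cycle is in $Z$. The cycle is odd, so it is the closure. □

**Lemma 7** *Consider a pair graph in which one passage contains all pair edges and all links. Suppose that $Z$ and all closures are forbidden, and that some perfect $S$-matching $y$ has $y(Z)=|Z|-1-d$. Let $w$ be 2 on $Z$ and 1 elsewhere. Then we have a block. Every compatible $c$ has a constant value $\gamma$ on $Z$ and a constant value $t$ elsewhere, and*

$$d\gamma\ge(d+1)t,\quad\text{with equality if }d=1. \tag{4}$$

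*Proof* For an $S$-matching $x$ we have $wx=x(E)+x(Z)$. Here $x(E)\le|V|$, and $x(Z)\le|Z|-1$ since $Z$ is forbidden. By Lemma 6, equality cannot hold in both. Thus $wx\le|V|+|Z|-2$, and all $x_z$ are tight.

Every edge outside $Z$ lies on a passage, and every passage shares a pair edge with the passage through all pairs. So Lemma 3 shows that we have a block, and that $c$ has the stated form. Finally,

$$0\le cx_z-cy=d\gamma-(d+1)t.$$

If $d=1$, then $y$ is tight and equality holds. □

For odd $k\ge5$ we define a pair graph $T_k$. Its cycle $Z$ has length $k$, and consists of a $z_0$–$z_1$ path of length $k-4$ and the path $z_1z_2z_3z_4z_0$. Its other edges form the two passages

$$P_0=z_4p_0q_0z_1,\qquad P_1=z_0p_1q_1z_2.$$

Both closures have length $k$. Deleting $z_4z_0$ and $z_1z_2$ from $T_k$ leaves a Hamiltonian cycle $H_k$. It has length $k+4$, and $k-2$ of its edges are in $Z$.

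**Lemma 8** *If $k\ge7$ is forbidden and $k+4$ is allowed, then there is an exact amplifier with $O(k)$ nodes.*

*Proof* Add to $T_k$ a new $q_0$–$p_1$ path of length $k-6$, whose edges are alternately links and pair edges. This creates one new passage, from $z_4$ to $z_2$ through all pairs. It has length $k-2$ and is closed by $z_2z_3z_4$. Hence $Z$ and all three closures have length $k$.

The cycle $H_k$ and the new pair edges form a perfect $S$-matching $y$ with $y(Z)=k-2$. Lemma 7 with $d=1$ gives a rigid block. Mark $p_0$ as light and $z_3$ as heavy. Both are adjacent to $z_4$. □

**Lemma 9** *Suppose $k\ge5$, the lengths $k,k+4,k+8,\dots$ are all forbidden, and some $\ell\equiv k+2\pmod4$ is allowed. Then there is an amplifier.*

*Proof* Let $Z$ pass through $z_0,z_1,z_2,z_3,z_4,z_0$ in this order, with the five arcs between these nodes having lengths

$$k,\quad 1,\quad \ell-2,\quad k,\quad 1.$$

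Then $|Z|=2k+\ell\equiv k\pmod 4$, so $Z$ is forbidden. Add the path $p_0q_0p_1q_1$, the entries $z_0p_0,z_1p_1$, and the exits $q_0z_2,q_0z_3,q_1z_4$. There are four passages.

| Passage | Length of the even path in $Z$ | Length of the closure |
|---|---|---|
| $z_0p_0q_0z_2$ | $k+1$ | $k+4$ |
| $z_0p_0q_0z_3$ | $k+1$ | $k+4$ |
| $z_1p_1q_1z_4$ | $k+1$ | $k+4$ |
| $z_0p_0q_0p_1q_1z_4$ | $2k+\ell-1$ | $2k+\ell+4$ |

All closures are forbidden. The node $q_0$ and the arc from $z_2$ to $z_3$ form a cycle of length $\ell$. Add the single edges $z_0p_0$, $z_1p_1$, $q_1z_4$, and match the inner nodes of the two arcs of length $k$. This is a perfect $S$-matching $y$ with

$$y(Z)=\ell-2+2(k-1)=|Z|-4.$$

Lemma 7 with $d=3$ gives $\gamma\ge\frac43t$. Mark $p_0$ as light, and an inner node of an arc of length $k$ as heavy. □

For $k=5$, the path added in Lemma 8 does not exist. This case needs three different weights, and we postpone it to Sect. 7.

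**Lemma 10** *If 5 is forbidden and 9 is allowed, then there is an exact amplifier with 19 nodes, whose weights are 1, 2 and 4.*

**Proposition 2** *If $S$ is not classical, then there is an amplifier.*

*Proof* Some length is allowed, and some length $k\ge5$ is forbidden. If one of $k+4,k+8,\dots$ is allowed, then Lemma 8 or 10 applies to the first such length and its predecessor. So suppose they are all forbidden.

If some allowed length is congruent to $k+2$ modulo 4, apply Lemma 9. Otherwise $k+2,k+6,\dots$ are all forbidden, and some allowed length is congruent to $k$. Then apply Lemma 9 with $k+2$ in place of $k$. □

## 5 Exponential growth

*Proof of Theorem 5* Fix a forbidden $k\ge5$ and an amplifier. Take copies $G_1,\dots,G_r$ of the amplifier, and multiply the weights in $G_h$ by $2^{h-1}$. Let $b_h$ and $a_h$ be the light and heavy terminals of $G_h$. Both $a_h$ and $b_{h+1}$ have weight $2^h$, so we may join the copies at these terminals for $h=1,\dots,r-1$. In each copy we choose different nodes for the two identifications.

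The result is a block with $O(r)$ nodes. Each of our amplifiers has maximum degree at most 6. A node lies in at most two copies, and in each copy it is an end of at most two new paths. So the maximum degree is at most 16.

By Lemma 2, there is a facet-defining inequality $cx\le\delta$ with $c$ compatible and $c(b_1)>0$. By Lemmas 4 and 5, the restriction of $c$ to each copy is compatible, and $c(b_{h+1})=c(a_h)$. Induction on $h$ gives

$$c(a_h)\ge\tfrac43c(b_h)>0.$$

Take for $e_0$ an edge at $b_1$, and for $e_h$ an edge at $a_h$. Then (2) holds. □

With the amplifier of Lemma 10 and $k=5$, the chain is rigid and the ties add no nodes. Lemma 2 then gives an explicit facet.

**Corollary 2** *If 5 is forbidden and 9 is allowed, then for every $r\ge1$ there is a graph $G$ with $18r+1$ nodes such that $\mathcal Q_S(G)$ has a facet-defining inequality whose set of coefficients is $\{1,2,4,\dots,2^{r+1}\}$.*

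## 6 Prescribed coefficients

In this section $k\ge5$ is forbidden and $k+4$ is allowed. By Lemmas 8 and 10 there is an exact amplifier, which doubles a coefficient. We also need a block which adds two coefficients.

For $t_0,t_1>0$, the *adder* is the graph $T_k$ with weight $t_0$ on $P_0$, weight $t_1$ on $P_1$, and weight $t_0+t_1$ on $Z$. We mark its terminals $p_0$, $q_1$ and $z_3$.

**Lemma 11** *The adder is a block. Every compatible $c$ is constant on each of $P_0$, $P_1$ and $Z$, and $c(z_3)=c(p_0)+c(q_1)$.*

*Proof* The subgraph $Z\cup P_i$ has $k+2$ nodes, and both of its odd cycles have length $k$. So it has no perfect $S$-matching, and $x(Z\cup P_i)\le k+1$ for every $S$-matching $x$ of $T_k$. Since

$$wx=t_0\,x(Z\cup P_0)+t_1\,x(Z\cup P_1),$$

all $x_z$ are tight, and so is the cycle $H_k$. Lemma 3 gives the block property and the constancy of $c$. Comparing $H_k$ with $x_z$ gives the equation. □

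*Proof of Theorem 4* We claim that for all integers $j\ge1$ and $1\le N\le2^j$ there is a rigid block $B(j,N)$ with the following properties:

- it has integer weights, and is assembled from at most $2j$ amplifiers and adders, with at most two ties for each;
- it has marked terminals of weights $1$, $N$ and $2^j$, not necessarily distinct, the last two of which have a common neighbour $s$.

For $j=1$ take the exact amplifier. Let $j\ge2$.

If $N\le2^{j-1}$, take $B(j-1,N)$ and an exact amplifier with its weights multiplied by $2^{j-1}$. Join them at their terminals of weight $2^{j-1}$, identifying $s$ with the common neighbour of the two terminals of the amplifier. This gives $B(j,N)$. The block $B(j,1)$ also serves as $B(j,2^j)$.

If $2^{j-1}<N<2^j$, put $M:=2^j-N$. The block $B(j,M)$ has just been constructed. Take an adder with $t_0=M$ and $t_1=N$, and identify its node $z_4$ with $s$. Tie $p_0$ to the terminal of weight $M$ at $s$, and then tie $z_3$ to the terminal of weight $2^j$ at $s$. The two new paths end in the adder at the different nodes $q_0$ and $z_2$, so Lemma 5 applies both times.

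A compatible $c$ equals $\lambda w$ on $B(j,M)$ for some $\lambda$. The ties give $c(p_0)=\lambda M$ and $c(z_3)=\lambda2^j$, and they determine $c$ on the new paths. Lemma 11 gives $c(q_1)=\lambda N$, so $c=\lambda w$ everywhere. The terminals $q_1$ and $z_3$ have the common neighbour $z_2$. This proves the claim.

For each $i$, construct $B(j_i,N_i)$ with $j_i=\lceil\log_2 2N_i\rceil$. Join these blocks one after another at terminals of weight 1. The result is a rigid block of the required size, and Lemma 2 finishes the proof. □

## 7 Proof of Lemma 10

Indices are taken modulo 5. The graph is a pair graph with the pentagon $Z=z_0z_1z_2z_3z_4$ and seven pair edges: $p_iq_i$ for $i=0,\dots,4$, together with $p'q'$ and $p''q''$. Its edges and weights are as follows.

| Edges | Weight |
|---|---|
| the pentagon $Z$ | 4 |
| the five paths $P_i=z_{i-1}p_iq_iz_{i+1}$ | 2 |
| the path $P'=z_4p'q'z_1$ | 2 |
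| the five links $q_ip_{i-2}$ | 1 |
| the path $P''=q_0p''q''z_4$ | 1 |

There are 19 nodes, and the maximum degree is 6. We mark $q''$ as light and $p'$ as heavy. Both are adjacent to $z_4$.

First we show that every $S$-matching $x$ has weight at most 42, which is the weight of each $x_z$. Let $F$ be the set of edges of weight at least 2. It spans 17 nodes, and

$$wx=x(E)+x(F)+2x(Z). \tag{5}$$

As $Z$ is forbidden, $x(Z)\le4$. If $x(Z)\le3$, then (5) is at most $19+17+6=42$. Suppose for contradiction that $x(Z)=4$ and $x(E)+x(F)\ge35$.

We may assume that $x$ is perfect and $x(F)\ge16$. Indeed, if $x(F)\le16$, then $x(E)=19$ and $x(F)=16$. If $x(F)=17$, then the edges of $F$ saturate all nodes except $p''$ and $q''$, and we add the single edge $p''q''$ if it is missing.

It follows that $x(E\setminus F)\le3$. The set $E\setminus F$ consists of the six links, including $q_0p''$, and the two edges at $q''$. These two edges have total value 2, so $x$ uses at most one link. By Lemma 6, $x$ contains the closure of a passage with at most one link.

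The passages without a link are the $P_i$ and $P'$, and their closures are pentagons. The passages with one link are

$$z_{i-1}\,p_iq_i\,p_{i-2}q_{i-2}\,z_{i-1}\qquad\text{and}\qquad z_4\,p_0q_0\,p''q''\,z_4,$$

which are themselves pentagons. This is a contradiction. Hence all $x_z$ are tight.

Lemma 3 now applies to $Z$, to each $P_i$ and to $P'$. It also applies to $P''$: the end $z_4$ is exposed by $x_{z_4}$, and replacing $p_0q_0$ by $z_4p_0$ in $x_{z_4}$ gives a tight $S$-matching exposing $q_0$. So we have a block.

It remains to prove rigidity. Let $c$ be compatible. By Lemma 3 it has constant values $\gamma,g_i,g',f$ on $Z,P_i,P',P''$, respectively. Put $f_i:=c(q_ip_{i-2})$ and $\delta:=cx_z$.

The paths $P_i$ and $P_{i+1}$, the edge $z_iz_{i+1}$ and the path $z_{i+2}z_{i+3}z_{i-1}$ form a cycle of length 9. With the remaining pair edges it gives an $S$-matching of $c$-value $\delta-\gamma+g_i+g_{i+1}$. Substituting $c=w$ shows that this $S$-matching is tight. For $i=0$ we may also use $P'$ in place of $P_0$. Hence

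$$g_i+g_{i+1}=\gamma\quad\text{for all }i,\qquad g'+g_1=\gamma. \tag{6}$$

The first five equations run around an odd cycle, so all $g_i$ and $g'$ equal $g:=\gamma/2$.

Next consider the cycle

$$z_{i+1}\,p_{i+2}q_{i+2}\,p_iq_i\,p_{i-2}q_{i-2}\,z_{i-1}\,z_i\,z_{i+1},$$

again of length 9. With the single edge $z_{i+2}z_{i+3}$ and the remaining pair edges, it gives an $S$-matching of $c$-value $\delta-g+f_{i+2}+f_i$. For $i=0$ we may use $p'',q''$ in place of $p_{-2},q_{-2}$, and then the value is $\delta-g+f_2+f$. Substituting $c=w$ shows that all these $S$-matchings are tight. Hence

$$f_i+f_{i+2}=g\quad\text{for all }i,\qquad f_2+f=g. \tag{7}$$

The first five equations again run around an odd cycle, so all $f_i$ and $f$ equal $g/2=\gamma/4$. Thus $c=\frac\gamma4w$, and the block is an exact amplifier. □
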